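\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ucal}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{One Encoder Suffices:\\ Towards Characteristic Kernels without Injectivity}
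\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MMD GAN compares two distributions by applying a kernel to the output of a neural encoder. Its theory asks for an injective encoder, although the encoders in use have far fewer outputs than inputs. In this paper, we show that a single encoder can identify distributions even though it cannot identify points. Consider a deep random ReLU network of infinite width from the $d$-sphere to $\RR^h$, with $h<d$. If $h+2s>d+1$, then almost surely the law of the code determines the input density, \emph{simultaneously for all densities} with $s$ Sobolev derivatives. If $h+2s<d+1$, then almost surely it does not. In particular, the histogram of one random scalar feature determines every smooth density, which no finite ensemble of smooth dimension-reducing encoders can do. With any amount of input noise, this one feature gives a loss that metrizes weak convergence of all probability measures. The guarantee holds at every step of kernel learning in the neural tangent regime, and for $h\ge2$ it extends to finite networks with polynomial error bounds.
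\end{abstract}

\section{Introduction}

Moment matching networks~\cite{gmmn,dziugaite} fit a generator by minimizing the maximum mean discrepancy (MMD)~\cite{gretton} between its distribution and that of the data. The method rests on the kernel being \emph{characteristic}, which means that the loss vanishes only when the two distributions agree.

For images, the kernel is usually applied to the output of an encoder $f$. The encoder is trained adversarially in MMD GAN~\cite{mmdgan} and is frozen in recent drifting models~\cite{drifting}. To keep the composite kernel characteristic, Li et al.~\cite{mmdgan} require $f$ to be injective and promote this with an autoencoder. Their experiments succeed without the autoencoder, and they close by conjecturing that the network tends to become injective by itself. This can only be true on a thin subset of the input space. Their codes have between $16$ and $128$ coordinates, and a continuous map that lowers dimension is not injective on any open set.

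The obstruction seems to extend from points to distributions. One can move mass along the fibers of $f$ without changing the law of the code, so each encoder appears to have infinitely many blind directions. In this work, we show that for random ReLU networks \emph{none of these directions is smooth}, and we find exactly how smooth they can be. Our contributions are as follows.
\begin{itemize}[leftmargin=5mm]
\item In Section~\ref{sec:model}, we prove a sharp threshold. One infinitely wide encoder with $h$ outputs is characteristic on densities with more than $(d-h+1)/2$ derivatives, and is not characteristic on densities with fewer. Each code coordinate can thus be traded for half a derivative, down to $h=1$.
\item In Section~\ref{sec:learned}, we prove that the positive result survives kernel learning in the neural tangent regime. It needs no autoencoder, and the inner maximization need not be solved. We also prove a H\"older stability bound for networks of finite width, which gives a polynomial rate for the minimum MMD estimator.
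\end{itemize}
Section~\ref{sec:related} relates these results to injective networks, the Cram\'er--Wold theorem and Kolmogorov's superposition theorem.

\section{Encoders and Characteristic Kernels}
\label{sec:model}

Inputs lie on the unit sphere $\Sd\subset\RR^{d+1}$, with normalized volume $dx$ and Laplacian $\Delta$. Throughout, $1\le h<d$. The Sobolev space $H^s$ has norm $\|u\|_s=\|(1-\Delta)^{s/2}u\|_{L^2}$, and $\Pcal^s$ is the set of probability densities in $H^s$. For an encoder $f:\Sd\to\RR^h$, let $M_f(p,q)$ be the squared MMD with kernel $k(f(x),f(x'))$. The base kernel is either the Gaussian kernel $k(a,b)=e^{-|a-b|^2}$ or the Laplace kernel $e^{-|a-b|}$. Both have a positive spectral density $\omega$, and with $u=p-q$,
\begin{equation}
M_f(p,q)=\int_{\RR^h}|\hat u_f(\xi)|^2\,\omega(\xi)\,d\xi,
\qquad
\hat u_f(\xi)=\int e^{i\xi\cdot f(x)}u(x)\,dx .
\label{eq:mmd}
\end{equation}
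So $M_f(p,q)=0$ exactly when the code has the same law under $p$ and $q$. We call $f$ \emph{characteristic on $\Pcal^s$} if, for all $p,q\in\Pcal^s$, this forces $p=q$.

\textbf{Smooth Encoders:~~}
A classical count of derivatives from the theory of superpositions (see~\cite{vitushkin}) shows that smooth encoders always fail, however many of them are combined.

\begin{proposition}
\label{prop:smooth}
Let $f_1,\dots,f_J$ be encoders with fewer than $d$ outputs each, all $C^\infty$ on a common nonempty open set. Then there are smooth densities $p\neq q$ with $M_{f_j}(p,q)=0$ for every $j$.
\end{proposition}

\subsection{Random ReLU Encoders}

A network with $L\ge2$ hidden layers of width $m$ is given by
\begin{equation}
a_0(x)=x,\qquad a_j(x)=\sqrt{2/m}\,\max\big(W_ja_{j-1}(x),0\big),\qquad f^{(m)}(x)=W_{L+1}a_L(x)\in\RR^h,
\label{eq:net}
\end{equation}
with independent standard Gaussian weights. Its infinite-width limit $f$ has independent centered Gaussian coordinates. Their covariance is $\kappa^{\circ L}(x\cdot y)$, the $L$-fold iterate of $\kappa(t)=(\sqrt{1-t^2}+t(\pi-\arccos t))/\pi$~\cite{daniely}. We use only the following property of this limit.

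\begin{assumption}
\label{ass:relu}
The coordinates of $f$ are independent copies of a centered, rotation invariant Gaussian field. The eigenvalue $\mu_\ell$ of its covariance on spherical harmonics of degree $\ell$ satisfies $c(1+\ell)^{-d-3}\le\mu_\ell\le C(1+\ell)^{-d-3}$ for some $c,C>0$ and all $\ell\ge0$.
\end{assumption}

For $\kappa^{\circ L}$ with $L\ge2$, Bietti and Bach~\cite{bietti} prove that $\mu_\ell$ has exact order $\ell^{-d-3}$ as $\ell\to\infty$. Every $\mu_\ell$ is positive because every Taylor coefficient of $\kappa^{\circ L}$ at $0$ is positive. Hence Assumption~\ref{ass:relu} holds at every such depth. The encoder $f$ is continuously differentiable and is far from injective: almost every input shares its code with a whole manifold of dimension $d-h$.

\subsection{Properties of MMD with One Random Encoder}

\begin{theorem}[sharp threshold]
\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass:relu} and put
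\[
s_*=\frac{d-h+1}{2}.
\]
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item If $s>s_*$, or if $s=s_*$ and $h\ge2$, then almost surely $f$ is characteristic on $\Pcal^s$.
\item If $0\le s<s_*$, then almost surely there are $p\ne q$ in $\Pcal^s$ with $M_f(p,q)=0$.
\end{enumerate}
\end{theorem}

The order of quantifiers in (a) matters. The encoder is drawn first, and $p$ and $q$ may then be chosen with full knowledge of it. This is the position of a generator that is trained against $f$.

Generators often produce singular distributions, which we can handle by adding noise to the input. Write $\PP^\tau=e^{\tau\Delta}\PP$ for the law of a sample from $\PP$ after spherical Gaussian noise of level $\tau$.

\begin{corollary}[weak$^*$ topology]
\label{cor:weak}
Under Assumption~\ref{ass:relu}, the following holds almost surely, even for $h=1$. For every $\tau>0$ and all probability measures $\PP,\PP_1,\PP_2,\dots$ on $\Sd$, we have $M_f(\PP_n^\tau,\PP^\tau)\to0$ if and only if $\PP_n\to\PP$ weakly.
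\end{corollary}

The corresponding statement in~\cite{mmdgan} takes a maximum over a family of injective encoders. Corollary~\ref{cor:weak} uses neither a maximum nor injectivity. The proofs of all results are collected in Appendix~\ref{sec:pf}.

\section{Learned and Finite Encoders}
\label{sec:learned}

We say that $\tilde f$ is \emph{learned from $f$} if it is produced as follows. A procedure, whose data and random seed are independent of $f$, evaluates $f$ and its derivative $Df$ at a fixed finite number of adaptively chosen points. It then returns $\tilde f=f+v$. The correction $v$ is a measurable function of what the procedure has seen, is continuous on $\Sd$, and is $C^1$ outside a finite set. Its size is unrestricted.

This includes minibatch gradient training of the MMD objective in the neural tangent regime~\cite{jacot,franceschi}. There an encoder step adds finitely many sections of the tangent kernel, each continuous and smooth outside two points. A generator step uses values and derivatives of the encoder on one batch.

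\begin{theorem}
\label{thm:learned}
Let $f$ satisfy Assumption~\ref{ass:relu}. Then Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:weak} hold for any encoder learned from $f$.
\end{theorem}

In this regime, therefore, a generator with a smooth density that brings the population loss to zero against \emph{any one} iterate of the encoder has recovered a smooth data density.

\textbf{Decoding Perspective:~~}
The autoencoder of~\cite{mmdgan} looks for a map that recovers $x$ from $f(x)$. No such map exists here. What does exist is a \emph{weak decoder}: for each test function $\varphi$, a function $g$ of the code with $\EE_p\,g(f(x))\approx\EE_p\,\varphi(x)$ uniformly over a ball of $\Pcal^s$.

Here is an outline of its construction. We split off from $f$ a small independent component $G$ that oscillates on a scale slightly below $1/N$. It leaves ripples at frequency $N$ in the density of the code, and different parts of a fiber leave different ripples. We choose $g$ to be the filter matched to the ripples that $\varphi$ would leave. Gaussian integration by parts writes $g\circ f$ as an approximation of $\varphi$ plus a centered error. For $s<d/2$, this error has size $N^{s_*-s}$ in $H^{-s}$, which explains the threshold.

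\subsection{Finite Width and Stability}

A finite ReLU network is smooth on an open set, so by Proposition~\ref{prop:smooth} it is never exactly characteristic. The next theorem shows that its blind spot shrinks polynomially with the width.

\begin{theorem}
\label{thm:finite}
Use the Laplace base kernel, and let $h\ge2$, $s>s_*$ and $L\ge2$. There is $\gamma=\gamma(d,h,s)>0$ with the following property. For all $R,\beta>0$ there is a constant $C$ such that, for every width $m$, with probability at least $1-\beta$,
\[
\|p-q\|_{L^2}\le C\big(M_{f^{(m)}}(p,q)^{\gamma}+m^{-\gamma}\big)
\qquad\text{for all }p,q\in\Pcal^s\text{ with }\|p\|_s,\|q\|_s\le R .
\]
The same bound holds for the limit $f$ without the term $m^{-\gamma}$.
\end{theorem}

Suppose that $p$ lies in this ball and that $\hat\PP_n$ is the empirical measure of $n$ samples from $p$. Let $\hat p$ minimize $M_{f^{(m)}}(\cdot,\hat\PP_n)$ over the ball. The triangle inequality gives $M_{f^{(m)}}(\hat p,p)\le4M_{f^{(m)}}(\hat\PP_n,p)$, and the right side has mean at most $4/n$. Hence $\|\hat p-p\|_{L^2}=O_P(n^{-\gamma}+m^{-\gamma})$. A smooth density in any dimension can thus be estimated at a polynomial rate from two outputs of one untrained network.

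\section{Related Works}
\label{sec:related}

\textbf{Connection with Cram\'er--Wold Theorems:~~}
The family of all linear projections determines a distribution~\cite{cramerwold}, and families of nonlinear slices are studied in~\cite{kolouri}. The closest result we know is that of Cuesta-Albertos, Fraiman and Ransford~\cite{cuesta}. Under a moment condition, one random linear projection almost surely separates a \emph{fixed} pair of distinct distributions. Their exceptional set depends on the pair, and by Proposition~\ref{prop:smooth} it must. Finitely many generic neural moments separate all pairs from suitable finite-dimensional families~\cite{amir}. Theorem~\ref{thm:main} separates all pairs from a full Sobolev class with one slice.

\textbf{Difference from Works on Injective Networks:~~}
Random ReLU layers are injective when they expand the dimension enough~\cite{puthawala,maillard}, and Xie~\cite{xie} recently determined the threshold for one layer. Generic maps are injective almost everywhere once the code dimension exceeds the dimension of the data~\cite{baranski}. These results recover points and do not apply when $h<d$. Liu et al.~\cite{liu} keep a deep kernel characteristic by combining it with a kernel on the raw input. The analyses of MMD GAN in~\cite{binkowski,arbel} study the loss after maximization over encoders.

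\textbf{Other Works:~~}
By duality, Kolmogorov's superposition theorem~\cite{kolmogorov} provides $2d+1$ specially built continuous scalar maps that determine all measures on a cube. Vitushkin and Henkin~\cite{vitushkin} show that finitely many $C^1$ scalar maps cannot do so. Theorem~\ref{thm:main}(a) can be read as a superposition theorem with one random $C^1$ inner function, where approximation takes place in $H^{-s}$. The Fourier method for occupation densities of Gaussian fields is surveyed in~\cite{geman}. That their fine oscillations carry information is familiar from Brownian local time~\cite{bouleau}. The proof of Theorem~\ref{thm:main}(b) borrows the smoothing and correction pattern of Nash--Moser iteration.

\section{Discussion}

We have shown that the kernel of one wide ReLU encoder identifies smooth distributions without being injective, and we have located the required smoothness exactly. The cause is the limited regularity that the kinks of ReLU give to the encoder. This provides a reason for dispensing with the autoencoder that differs from the one conjectured in~\cite{mmdgan}.

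The results concern identifiability and stability, and say nothing about convergence of training. The exponent $\gamma$ from our proof decays with $d$, so we do not claim useful sample sizes for images. Indeed, the results suggest that kernel learning is needed for statistical power, since identifiability is already present at initialization. We leave open the endpoint $(h,s)=(1,d/2)$, polynomial stability for $h=1$, convolutional encoders, and training outside the tangent regime.

\appendix
\section{Technical Proof}
\label{sec:pf}

\subsection{Preliminaries}

Put $r=(d+3)/2$. Distances are Euclidean, and $c,C$ denote positive constants that do not depend on the scale parameters. Define the null space
\[
\Ncal_f=\{u\in H^s:\ \hat u_f(\xi)=0\text{ for all }\xi\in\RR^h\}.
\]
By~\eqref{eq:mmd}, $\Ncal_f=\{0\}$ implies that $f$ is characteristic on $\Pcal^s$. The converse also holds. If $0\neq u\in\Ncal_f$, then $w=(1-\Delta)^{s/2}u\in L^2$ has integral $\hat u_f(0)=0$. The operator $(1-\Delta)^{-s/2}$ is an average of heat operators. So the functions $(1-\Delta)^{-s/2}w_\pm\in H^s$ are nonnegative, have the same positive mass, and differ by $u$.

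We use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=11mm]
\item For $K\ge1$, the kernel $p_K$ of $e^{\Delta/K^2}$ satisfies $0\le p_K\le CK^d$, $\int p_K(x,y)\,dy=1$ and $\int p_K(x,y)|x-y|^2dy\le2d/K^2$.
\item Let $s>0$, $s\ne d/2$ and $t=\min(2s,d)$. The kernel $b_s$ of $(1-\Delta)^{-s}$ satisfies $0\le b_s(x,y)\le C|x-y|^{t-d}$, and $\|v\|_{-s}^2=\iint b_s(x,y)v(x)\overline{v(y)}\,dx\,dy$.
\item If a centered invariant Gaussian field $v$ has eigenvalues at most $C(1+\ell)^{-d-3}$, then $\EE\|v\|^2_{C^{1,1/3}}$ is bounded in terms of $C$ and $d$. This follows from Kolmogorov's criterion, since increments of $Dv$ have variance at most $C\sum_{\ell\ge1}\ell^{-2}\min(1,\ell^2|x-y|^2)\le C|x-y|$.
\item Let $Z_1,Z_2,\dots$ be independent standard Gaussians, and let $V=(V_j)$ be an $\ell^2$-valued function of them in the Gaussian Sobolev space $\mathbb{D}^{1,2}$. Then $\dv V=\sum_j(Z_jV_j-\partial_jV_j)$ has mean zero, and by~\cite[Proposition 1.3.1]{nualart},
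\[
\EE|\dv V|^2\le\EE\sum_j|V_j|^2+\EE\sum_{j,l}|\partial_lV_j|^2 .
\]
\end{enumerate}

\subsection{The Weak Decoder}

To treat initial and learned encoders together, we work under a weaker hypothesis. Assumption~\ref{ass:relu} implies it with $S=\emptyset$.

\begin{assumption}
\label{ass:gen}
The coordinates $f^1,\dots,f^h$ are independent Gaussian fields with arbitrary means and a common covariance, whose reproducing kernel Hilbert space is $\Hcal$. There is a finite set $S$ such that $f$ is continuous everywhere and $C^1$ off $S$, and every $v\in H^r$ that vanishes near $S$ belongs to $\Hcal$, with $\|v\|_\Hcal\le C\|v\|_r$.
\end{assumption}

Recall that for a finite signed measure $\mu$,
\begin{equation}
\Var\int f^1d\mu=\sup_{\|v\|_\Hcal\le1}\Big(\int v\,d\mu\Big)^2 .
\label{eq:dual}
\end{equation}
In this subsection Assumption~\ref{ass:gen} is in force, and $s,t$ are as in (F2).

\begin{lemma}
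\label{lem:osc}
If $|\xi|\ge N\ge1$, then $\iint b_s(x,y)\,|\EE e^{i\xi\cdot(f(x)-f(y))}|\,dx\,dy\le CN^{-t}$.
\end{lemma}

\begin{proof}
Let $\sigma^2=\Var(f^1(x)-f^1(y))$, so that the expectation has modulus at most $e^{-N^2\sigma^2/2}$. Put $\rho=\rho(x)=\min(1,\operatorname{dist}(x,S))$. We claim that
\[
\sigma^2\ge c\,\rho\,\min(|x-y|,\rho)^2 .
\]
Fix a smooth $\chi$ on $\RR^{d+1}$ that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$. If $0<|x-y|\le\rho/4$, take $v(w)=\frac{y-x}{|y-x|}\cdot(w-x)\,\chi((w-x)/\rho)$. If $|x-y|>\rho/4$, take $v(w)=\rho\,\chi(2(w-x)/\rho)$. In both cases $v$ vanishes near $S$, and scaling gives $\|v\|_r\le C\rho^{1+d/2-r}=C\rho^{-1/2}$. The claim follows from~\eqref{eq:dual}.

By symmetry it suffices to integrate over $\rho(y)\le\rho(x)$. Fix $x$. The points with $|x-y|\le\rho$ contribute at most
\[
C\int|x-y|^{t-d}e^{-cN^2\rho|x-y|^2}dy\le CN^{-t}\rho^{-t/2}.
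\]
The remaining points have volume at most $C\rho^d$, because $\rho(y)\le\rho$. They contribute at most $C\rho^te^{-cN^2\rho^3}\le CN^{-t}\rho^{-t/2}$. Finally, $\int\rho(x)^{-t/2}dx<\infty$ since $t\le d$.
\end{proof}

\textbf{Splitting the Encoder:~~}
Fix a smooth $\zeta:\Sd\to[0,1]$ that vanishes near $S$. For $K\ge1$, let $G$ be the smooth centered scalar Gaussian field with covariance $\varepsilon\Gamma$, where
\[
\varepsilon=c_0K^{-d-3},\qquad\Gamma(x,y)=\zeta(x)p_K(x,y)\zeta(y).
\]
We have $e^{-\lambda/K^2}\le CK^{2r}(1+\lambda)^{-r}$ for $\lambda\ge0$, and $\|\zeta v\|_\Hcal\le C\|v\|_r$. Together with~\eqref{eq:dual}, these give
\[
\Var\int G\,d\mu\le Cc_0\|\zeta\mu\|_{-r}^2\le Cc_0\Var\int f^1d\mu .
\]
Choose $c_0$, independently of $K$, so that the last constant is at most $1/2$. The difference of the two covariances is then positive semidefinite. On an extended probability space we can therefore write
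\[
f=F+(G,0,\dots,0)
\]
with $F$ Gaussian and independent of $G$. By (F1), $\EE G(x)^2\le CK^{-3}$. By (F3) and interpolation, $\|G\|_{C^1}\to0$ in probability as $K\to\infty$.

Let $\Theta\ge1$. We call a real random function $\psi$ \emph{$\Theta$-admissible} if it is determined by $F$ and always satisfies the following conditions:
\begin{itemize}[leftmargin=5mm]
\item $|\psi|\le1$, $\zeta\psi=\psi$, and $|\psi(x)-\psi(y)|\le\Theta|x-y|^{1/3}$;
\item the image of $\psi^2dx$ under $F$ has Lebesgue density at most $\Theta$;
\item $F$ is $\Theta$-Lipschitz on $\supp\zeta$, unless $\psi=0$.
\end{itemize}
For $1\le N\le K$ put $\Xi=[N,2N]^h$ and define
\begin{equation}
\alpha(\xi)=\int\psi(y)e^{-i\xi\cdot F(y)}G(y)\,dy,
\qquad
T(x)=N^{-h}\int_\Xi\frac{\alpha(\xi)}{i\varepsilon\xi_1}\,e^{i\xi\cdot f(x)}\,d\xi .
\label{eq:T}
\end{equation}
The function $T$ depends on $x$ only through the code $f(x)$. Since $|\alpha|\le\|G\|_0$, every $u\in L^2$ satisfies
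\begin{equation}
\Big|\int Tu\Big|\le\varepsilon^{-1}\|G\|_0\Big(\int_\Xi|\hat u_f(\xi)|^2d\xi\Big)^{1/2}.
\label{eq:Tu}
\end{equation}

\begin{lemma}
\label{lem:decoder}
If $\psi$ is $\Theta$-admissible, then $T=T_0+T_1$, where $\EE[T_1\mid F]=0$ and
\[
\EE\|T_0-\psi\|_0^2\le C\Theta^2\big(N/K+K^{-1/3}\big)^2,
\qquad
\EE\|T_1\|_{-s}^2\le C\Theta\,(K/N)^{d+3}N^{d+1-h-t}.
\]
\end{lemma}

\begin{proof}
Set
\[
T_0(x)=N^{-h}\int_\Xi\int\Gamma(x,y)\psi(y)e^{i\xi\cdot(f(x)-F(y))}\,dy\,d\xi,\qquad T_1=T-T_0 .
\]
The phase equals $\xi_1G(x)+\xi\cdot(F(x)-F(y))$. Using $\zeta\psi=\psi$ and admissibility,
\[
|T_0(x)-\psi(x)|\le2N|G(x)|+C\Theta\int p_K(x,y)\big(N|x-y|+|x-y|^{1/3}\big)dy .
\]
The first bound follows from (F1).

For the second, condition on $F$ and expand $G=\sum_jZ_jg_j$, where $\sum_jg_j(x)g_j(y)=\varepsilon\Gamma(x,y)$. Then $\alpha=\sum_jZ_j\alpha_j$ with $\alpha_j(\xi)=\int\psi e^{-i\xi\cdot F}g_j$. For a deterministic real $w\in H^s$ put
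\[
V_j=N^{-h}\int_\Xi\frac{\alpha_j(\xi)}{i\varepsilon\xi_1}\,\hat w_f(\xi)\,d\xi .
\]
We have $\partial_l\hat w_f(\xi)=i\xi_1\int wg_le^{i\xi\cdot f}$. Hence $\sum_jZ_jV_j=\int Tw$ and $\sum_j\partial_jV_j=\int T_0w$, which means
\[
\int T_1w=\dv V .
\]
To bound $V$, take any $v\in L^2(\Xi)$ and write $\check v(a)=\int_\Xi v(\xi)e^{-i\xi\cdot a}d\xi$. The operator $\Gamma$ has norm at most $1$ on $L^2$. The density bound and Plancherel's theorem therefore give
\[
\sum_j\Big|\int_\Xi v\,\alpha_j\,d\xi\Big|^2\le\varepsilon\int\psi^2\,|\check v(F)|^2dx\le(2\pi)^h\varepsilon\Theta\int_\Xi|v|^2d\xi .
\]
Apply this with $v=\hat w_f/(i\varepsilon\xi_1N^h)$, and again with $\partial_l\hat w_f$ in place of $\hat w_f$. It follows that $V\in\mathbb D^{1,2}$. By (F4), $\int T_1w$ has conditional mean zero and
\[
\EE\Big|\int T_1w\Big|^2\le\frac{C\Theta}{\varepsilon N^{2h+2}}\int_\Xi\EE\Big[|\hat w_f(\xi)|^2+\sum_l|\partial_l\hat w_f(\xi)|^2\Big]d\xi .
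\]
Now sum over $w$ in an orthonormal basis of $H^s$. The left side becomes $\EE\|T_1\|_{-s}^2$. The bracket becomes
\[
\iint b_s(x,y)\big(1+\xi_1^2\varepsilon\Gamma(x,y)\big)e^{i\xi\cdot(f(x)-f(y))}\,dx\,dy .
\]
Here $0\le\xi_1^2\varepsilon\Gamma\le CN^2K^{-3}\le C$. Take the expectation inside the double integral and use Lemma~\ref{lem:osc}. We obtain $\EE\|T_1\|_{-s}^2\le C\Theta K^{d+3}N^{-h-2-t}$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{proof}
We prove $\Ncal_f=\{0\}$ under Assumption~\ref{ass:gen}. The spaces $H^s$ decrease with $s$, so for $h\ge2$ we may take $s=s_*<d/2$. For $h=1$ we have $s>d/2$. In both cases $t=d+1-h$.

\emph{Step 1: localization.}
Fix a closed cap $B$ whose concentric double $2B$ avoids $S$. Let $\zeta$ equal $1$ on $B$ and vanish outside $2B$. Fix $\Theta\ge1$. Consider the maps that are $\Theta$-Lipschitz on $2B$ and send the volume of $B$ to a measure of density at most $\Theta$, and let $\Ocal$ be the interior of this set in $C^1(2B;\RR^h)$. Fix a smooth $\varphi$ supported in $B$, scaled so that its supremum and its $1/3$-H\"older constant are at most $1$. Then $\psi=\varphi\,1\{F\in\Ocal\}$ is $\Theta$-admissible.

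Let $\Pi_f$ be the orthogonal projection of $H^s$ onto $\Ncal_f$. It is measurable in $f$, because $\Ncal_f$ is cut out by the countably many conditions with $\xi$ rational. Put
\[
u(f)=1\{f\in\Ocal\}\,\Pi_f(1-\Delta)^{-s}\varphi .
\]
This is a bounded $H^s$-valued random variable, and $\int\varphi\,u(f)=\|u(f)\|_s^2$. We will show that it vanishes.

\emph{Step 2: testing against the decoder.}
Fix $A\ge1$, take $K=AN$, and let $N\to\infty$. Since $u(f)\in\Ncal_f$, \eqref{eq:Tu} gives
\begin{equation}
0=\EE\int T_0\,u(f)+\EE\int T_1\,u(f).
\label{eq:zero}
\end{equation}
By Lemma~\ref{lem:decoder}, $\EE\|T_1\|_{-s}^2\le C\Theta A^{d+3}$ uniformly in $N$. Given $\eta>0$, choose a bounded continuous map $\tilde u:C(\Sd;\RR^h)\to H^s$ with $\EE\|u(f)-\tilde u(f)\|_s^2\le\eta^2$. Since $G\to0$, we have $\EE\|\tilde u(f)-\tilde u(F)\|_s^2\to0$. Also $\EE\int T_1\tilde u(F)=0$, because $T_1$ is centered given $F$. Cauchy--Schwarz now gives
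\[
\limsup_{N\to\infty}\Big|\EE\int T_1u(f)\Big|\le(C\Theta A^{d+3})^{1/2}\eta .
\]
As $\eta$ is arbitrary, the last term of~\eqref{eq:zero} tends to zero.

The set $\Ocal$ is open and $G\to0$ in $C^1$, so $\Pr(f\in\Ocal,\,F\notin\Ocal)\to0$. Hence $\EE\int\psi\,u(f)\to\EE\|u(f)\|_s^2$. The first bound of Lemma~\ref{lem:decoder} and~\eqref{eq:zero} yield $\EE\|u(f)\|_s^2\le C\Theta/A$. Letting $A\to\infty$ shows that $u(f)=0$ almost surely. In other words, almost surely on $\{f\in\Ocal\}$, \emph{every} $u\in\Ncal_f$ satisfies $\int\varphi u=0$.

\emph{Step 3: covering the sphere.}
Apply Step 2 to a countable base of caps, all integers $\Theta$, and a countable family of $\varphi$ with dense span in each $L^2(B)$. If $x\notin S$ and $Df(x)$ has rank $h$, then by the inverse function theorem $f\in\Ocal$ for some cap $B$ around $x$ and some $\Theta$. So almost surely every $u\in\Ncal_f$ vanishes almost everywhere on the set of such $x$. For fixed $x\notin S$, the matrix $Df(x)$ is a nondegenerate Gaussian, because $\Hcal$ contains functions with any prescribed gradient at $x$. It therefore has rank $h$ almost surely. By Fubini's theorem the set of such $x$ almost surely has full volume, and $\Ncal_f=\{0\}$.
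\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{proof}
We start from a null vector of a smoothed encoder and repair it as finer scales are revealed.

\emph{Step 1: coordinates.}
Let $Q=\{(y,z)\in\RR^{d-h}\times\RR^h:|y|,|z|\le1\}$. Let $\Ucal$ be the open set of $v\in C^1(Q;\RR^h)$ with $|v-z|<1/10$ and $\|D(v-z)\|<1/10$ on $Q$. At a fixed point of $\Sd$, the derivative $Df$ almost surely has rank $h$. Zoom in at this point using rational linear maps. This gives a countable deterministic list of smooth charts $\iota:Q\to\Sd$ and invertible affine maps $\Psi$ of $\RR^h$ such that, almost surely, $\Psi\circ f\circ\iota\in\Ucal$ for one pair. Fix a pair. It suffices to prove the claim on the event $E=\{\Psi\circ f\circ\iota\in\Ucal\}$.

We work with densities relative to Lebesgue measure on $Q$, supported in a fixed compact subset of its interior. Transferring them to $\Sd$ changes Sobolev norms by bounded factors.

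For $v\in\Ucal$, the map $\Phi_v(y,z)=(y,v(y,z))$ is a diffeomorphism onto its image, which contains $\{(y,a):|y|\le1,|a|\le1/2\}$. Let $\mathcal J_v=\det\partial_zv$. Fix a smooth $\chi(y)$ supported in $|y|\le1/2$ with integral $1$, and define
\[
R_vu(a)=\int(u/\mathcal J_v)\big(\Phi_v^{-1}(y,a)\big)\,dy,
\qquad
L_v\nu(y,z)=\chi(y)\,\nu(v(y,z))\,\mathcal J_v(y,z).
\]
The integrand is zero outside the image of $\Phi_v$. Then $R_vu$ is the density of the image of $u$ under $v$. If $\nu$ is supported in $|a|\le1/2$, then $R_vL_v\nu=\nu$ and $\|L_v\nu\|_{L^2}\le C\|\nu\|_{L^2}$.

\emph{Step 2: the iteration.}
Let $N_j=2^{j^2}$. Let $f_j$ be the projection of $f$ on harmonics of degree at most $N_j$, and put $v_j=\Psi\circ f_j\circ\iota$. Fix $J\ge2$. For $j\ge J$, let $E_j$ be the event that
\[
v_i\in\Ucal,\qquad\|f_i\|_{C^1}\le i,\qquad\|v_i-v_{i-1}\|_\infty\le2^{-i}\qquad(J\le i\le j).
\]
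It is determined by $f_j$. Put $E_\infty=\bigcap_jE_j$.

By (F3) and martingale convergence, $f_j\to f$ in $C^1$ almost surely. Also $\EE\|f-f_j\|_0^2\le CN_j^{-3}$, so almost surely $\|f-f_j\|_0\le N_j^{-1}$ for large $j$. Interpolation with the $C^1$ bound gives $\|f-f_j\|_\infty=O(N_j^{-c})$. Consequently $\Pr(E\setminus E_\infty)\to0$ as $J\to\infty$.

Choose nonzero smooth functions $\chi_0(y)$ and $\nu_0(a)$, supported in $|y|\le1/2$ and $|a|\le1/4$, with $\int\chi_0=0$. On $E_J$ put $u_J=\chi_0(y)\,\nu_0(v_J)\,\mathcal J_{v_J}$. Then $R_{v_J}u_J=0$ and $\|u_J\|_{L^2}\ge c_1>0$, with $c_1$ independent of $J$. On $E_{j+1}$ put
\[
\nu_j=R_{v_{j+1}}u_j,\qquad u_{j+1}=u_j-L_{v_{j+1}}\nu_j .
\]
By induction, $|y|\le1/2$ and $|v_j|\le1/4+\sum_{J<i\le j}2^{-i}\le1/2$ on the support of $u_j$. In particular each $\nu_j$ is supported in $|a|\le1/2$, and
\begin{equation}
R_{v_j}u_j=0\qquad\text{on }E_j .
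\label{eq:exact}
\end{equation}
Moreover $u_j$ is determined by $f_j$.

\emph{Step 3: derivative bounds.}
Fix an integer $n\ge0$. For $\Lambda\ge1$ let $\|u\|_{n,\Lambda}=\max_{l\le n}\Lambda^{-l}\|u\|_{C^l}$, which decreases with $\Lambda$. Put $\Lambda_j=jN_j$. On $E_j$, Bernstein's inequality for spherical polynomials gives $\|Dv_j\|_{n,\Lambda_j}\le C_n$. After the variables are dilated by $\Lambda_j$, the map $\Phi_{v_j}$ and its inverse thus have bounded derivatives of orders $1,\dots,n+1$. By the chain rule, $R_{v_j}$ and $L_{v_j}$ have norm at most $C_n$ for $\|\cdot\|_{n,\Lambda_j}$.

By induction, and after enlarging $C_n$, we get $\|u_j\|_{n,\Lambda_j}\le C_n^{\,j}$. Since $C_n^{\,j}=N_j^{o(1)}$ and $\Lambda_{j+1}=N_j^{1+o(1)}$,
\begin{equation}
\|u_j\|_{C^n}\le N_j^{n+o(1)}\ \text{ on }E_j,
\qquad
\|\nu_j\|_{C^n}+\|u_{j+1}-u_j\|_{C^n}\le N_j^{n+o(1)}\ \text{ on }E_{j+1}.
\label{eq:crude}
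\end{equation}
Here and below $o(1)$ is deterministic and tends to zero as $j\to\infty$, uniformly in $J$.

\emph{Step 4: cancellation in the defect.}
The increment $f_{j+1}-f_j$ is independent of $f_j$, and its law at a point does not depend on the point. Together with~\eqref{eq:exact}, this shows that on $E_j$ the variable
\[
X_j(\xi)=\int_Qu_j\,e^{i\xi\cdot v_{j+1}}
\]
has mean zero given $f_j$. The covariance operator of the increment has norm at most $CN_j^{-d-3}$. The Gaussian Poincar\'e inequality therefore gives
\[
\EE\big[|X_j(\xi)|^2\mid f_j\big]\le C|\xi|^2N_j^{-d-3}\|u_j\|_{L^2}^2\le|\xi|^2N_j^{-d-3+o(1)} .
\]
On $E_{j+1}$, the function $X_j$ is the Fourier transform of $\nu_j$. Use the last bound for $|\xi|\le N_j^{1+\eta}$ and use~\eqref{eq:crude} for larger $\xi$. For every $\eta>0$ and every $n$,
\[
\EE\,1_{E_{j+1}}\|\nu_j\|_{L^2}^2\le N_j^{(1+\eta)(h+2)-d-3+o(1)}+N_j^{-2n\eta+o(1)} .
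\]
Taking $\eta$ small and then $n$ large shows that the left side is at most $N_j^{-2s_*+o(1)}$.

\emph{Step 5: convergence.}
Interpolate between $L^2$ and $H^n$, and apply~\eqref{eq:crude} and Jensen's inequality. For $n>s$,
\[
\EE\,1_{E_{j+1}}\|u_{j+1}-u_j\|_{H^s}\le N_j^{\,s-s_*(1-s/n)+o(1)} .
\]
The exponent is negative for large $n$, because $s<s_*$. By Markov's inequality, outside a subset of $E$ whose probability tends to zero as $J\to\infty$, the event $E_\infty$ holds and $\sum_{j\ge J}\|u_{j+1}-u_j\|_{H^s}<c_1$. Then $u_j$ converges in $H^s$ to some $u\neq0$. Passing to the limit in $\int u_je^{i\xi\cdot v_j}=0$ shows that $u$, transferred to $\Sd$, lies in $\Ncal_f$. Thus $\Ncal_f\ne\{0\}$ almost surely on $E$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:weak} and Theorem~\ref{thm:learned}}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Almost surely $f$ is continuous and characteristic on smooth densities. The map $\QQ\mapsto\QQ^\tau$ is injective, since it multiplies harmonic coefficients by positive numbers, and its values are smooth. Hence $\QQ\mapsto M_f(\QQ^\tau,\PP^\tau)$ vanishes only at $\PP$. This function is continuous on the weakly compact space of probability measures on $\Sd$, which proves both implications.
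\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
Condition on the data and the seed, and then on the answers to the queries, one at a time. Each query point is determined by the earlier conditioning. So $f$ remains Gaussian, with independent coordinates and a common covariance. Its reproducing kernel Hilbert space becomes the subspace of functions whose values and gradients vanish at the query points, with the same norm. The correction $v$ is now deterministic. Let $S$ consist of the query points and the points where $v$ is not $C^1$. Then $\tilde f$ conditionally satisfies Assumption~\ref{ass:gen}, under which Theorem~\ref{thm:main}(a) was proved. The proof of Corollary~\ref{cor:weak} applies unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Since $h\ge2$, we may lower $s$ so that $s_*<s<d/2$. Then $t=2s$.

\emph{Step 1: a global decoder.}
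Take $\zeta=1$. The coordinates of $F$ are then independent centered invariant fields, with eigenvalues between $\mu_\ell/2$ and $\mu_\ell$. Let $\sigma_{\min}(x)$ be the $h$-th singular value of $DF(x)$. For $0<\delta\le1$ put
\[
\theta(x)=1\{\|F\|_{C^{1,1/3}}\le1/\delta\}\,\min\big(1,(\sigma_{\min}(x)/\delta-1)_+\big).
\]
In an orthonormal frame, $DF(x)$ has independent Gaussian entries with variances bounded below. Considering the distance from each row to the span of the others gives $\Pr(\sigma_{\min}(x)\le2\delta)\le C\delta$. With (F3), we obtain $\EE\|1-\theta\|_0^2\le C\delta$.

The function $\theta$ has $1/3$-H\"older constant at most $C\delta^{-2}$. On a cap of radius $c\delta^6$ around a point where $\theta\ne0$, the derivative of $F$ in a chart varies by at most $\delta/2$. So $F$ sends the volume of this cap to a measure of density at most $C\delta^{-h}$. At most $C\delta^{-6d}$ such caps cover $\{\theta\ne0\}$. Thus $\psi=\varphi\theta$ is $C\delta^{-7d}$-admissible whenever $\|\varphi\|_{C^1}\le1$.

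Take $K=N^{1+a}$ and $\delta=N^{-b}$, with $0<a\le1/3$ and $b>0$. Write $T_\varphi$ for the function~\eqref{eq:T} built from $\psi=\varphi\theta$, which is linear in $\varphi$. Lemma~\ref{lem:decoder} gives
\[
\EE\|T_\varphi-\varphi\|_{-s}^2\le C\big(N^{7db+a(d+3)-2(s-s_*)}+N^{14db-2a}+N^{-b}\big)\|\varphi\|_{C^1}^2 .
\]
Choose $a$ small and then $b$ small. The right side is then at most $CN^{-2\gamma_0}\|\varphi\|_{C^1}^2$ for some $\gamma_0>0$.

\emph{Step 2: infinite width.}
Let $Y_i$ be an orthonormal basis of real spherical harmonics, with $-\Delta Y_i=\lambda_iY_i$. Put $w_i=(1+\lambda_i)^{-d-1}$. There are $O(\ell^{d-1})$ harmonics of degree $\ell$, each of $C^1$ norm $O(\ell^{(d+1)/2})$, so $\sum_iw_i\|Y_i\|_{C^1}^2<\infty$. Hence $X_N=\sum_iw_i\|T_{Y_i}-Y_i\|_{-s}^2$ has mean at most $CN^{-2\gamma_0}$.

The Laplace kernel has $\omega\ge cN^{-h-1}$ on $\Xi$. By~\eqref{eq:mmd} and~\eqref{eq:Tu}, every $u=p-q\in H^s$ satisfies
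\[
\|u\|_{-d-1}^2=\sum_iw_i\Big(\int uY_i\Big)^2\le2X_N\|u\|_s^2+CN^{\gamma_1}\|G\|_0^2\,M_f(p,q),
\]
where $\gamma_1=2(1+a)(d+3)+h+1$. Recall that $\EE\|G\|_0^2\le CN^{-3}$. Apply Markov's inequality and a union bound over $N=1,2,4,\dots$. With probability at least $1-\beta/2$, for all such $N$ and all $p,q$ in the ball,
\[
\|u\|_{-d-1}^2\le C_{\beta,R}\big(N^{-\gamma_0}+N^{\gamma_1}M_f(p,q)\big).
\]
Optimize over $N$, using $M_f\le4$, and interpolate $L^2$ between $H^{-d-1}$ and $H^s$. This gives
\begin{equation}
\|p-q\|_0\le C_{\beta,R}\,M_f(p,q)^{\gamma_2}\qquad\text{for some }\gamma_2=\gamma_2(d,h,s)>0 .
\label{eq:stab}
\end{equation}

\emph{Step 3: finite width.}
Given the hidden weights in~\eqref{eq:net}, the coordinates of $f^{(m)}$ are independent Gaussian fields with covariance $\Sigma_m(x,y)=a_L(x)\cdot a_L(y)$. Let $\Sigma(x,y)=\kappa^{\circ L}(x\cdot y)$. We claim that $\EE|\Sigma_m(x,y)-\Sigma(x,y)|^2\le C/m$, uniformly in $x$ and $y$.

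Indeed, given the Gram matrix $H$ of $a_{j-1}(x),a_{j-1}(y)$, the next Gram matrix is an average of $m$ independent matrices with second moment at most $C\|H\|^2$. Its mean $\Phi(H)$ has the same diagonal as $H$, and off-diagonal entry $\sqrt{H_{11}H_{22}}\,\kappa(H_{12}/\sqrt{H_{11}H_{22}})$. As $\kappa$ is Lipschitz and $\Phi$ grows linearly, $\|\Phi(H)-\Phi(H')\|\le C\|H-H'\|$ whenever the Gram matrix $H'$ has unit diagonal. The claim follows by induction over the layers.

Now regard $\Sigma$ and $\Sigma_m$ as operators on $L^2$, and put $D=\Sigma-\Sigma_m$. Since $D\preceq\Sigma$, the $j$-th positive eigenvalue of $D$ is at most the $j$-th eigenvalue of $\Sigma$, which is $O(j^{-1-3/d})$. For every $n\ge1$, the trace norm therefore satisfies
\[
\|D\|_{\mathrm{tr}}=2\tr D_+-\tr D\le2\sqrt n\,\|D\|_{\mathrm{HS}}+Cn^{-3/d}+|\tr D| .
\]
Taking $n=\lceil m^{d/(d+6)}\rceil$ gives $\EE\|D\|_{\mathrm{tr}}\le Cm^{-3/(d+6)}$.

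Couple $f^{(m)}$ and $f$ by applying $\Sigma_m^{1/2}$ and $\Sigma^{1/2}$ to the same white noises, independent of the hidden weights. The Powers--St{\o}rmer inequality~\cite{powers} states that $\|\Sigma^{1/2}-\Sigma_m^{1/2}\|_{\mathrm{HS}}^2\le\|D\|_{\mathrm{tr}}$. So $\EE\|f-f^{(m)}\|_0^2\le Cm^{-3/(d+6)}$. The Laplace feature map satisfies $\|k(a,\cdot)-k(b,\cdot)\|^2\le2|a-b|$, and hence
\[
M_f(p,q)^{1/2}\le M_{f^{(m)}}(p,q)^{1/2}+\|p-q\|_0\,\big(2\|f-f^{(m)}\|_0\big)^{1/2}.
\]
Insert this in~\eqref{eq:stab}, use $\|p-q\|_0\le2R$, and bound $\|f-f^{(m)}\|_0$ by Markov's inequality with failure probability $\beta/2$. The theorem follows with $\gamma=3\gamma_2/(2d+12)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth}}

\begin{proof}
Work in a chart inside the common open set. For smooth $g_1,\dots,g_J$, the derivatives of $\sum_jg_j\circ f_j$ at $x$ up to order $n$ are linear in the derivatives of the $g_j$ at $f_j(x)$. The matrix of this linear map is smooth in $x$. It has $\binom{n+d}{d}$ rows and at most $J\binom{n+d-1}{d-1}$ columns, so for $n=Jd$ it has more rows than columns. Near a point where its rank is maximal, it has a smooth nonvanishing left null vector. This vector is a nonzero differential operator $\mathcal D$ with $\mathcal D(g\circ f_j)=0$ for all smooth $g$ and all $j$.

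Choose a smooth $\chi$ supported in that neighborhood with $u=\mathcal D^*\chi\ne0$. Then $\int u\,(g\circ f_j)\,dx=0$ for all $g$ and $j$, and in particular $\int u=0$. For small $c>0$, the densities $p=1+cu$ and $q=1-cu$ have the required property.
\end{proof}

\end{document}
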